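# Convexified second-order conditions in Pontryagin form for optimal control problems with weakly active mixed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems with pure state and mixed control-state constraints, under a surjectivity assumption and with finitely many boundary arcs and reducible touchpoints. We strengthen the second-order necessary condition in Pontryagin form by replacing the Hessian of the Hamiltonian with a convex envelope, taken with respect to the slacks of the weakly active mixed constraints. Suppose further that the control sets are bounded and semicontinuous, the Pontryagin multipliers are nonsingular, and the state constraints of order at least two are strictly complementary. Then the strict form of the new condition, together with quadratic growth of the Hamiltonian, characterizes strong quadratic growth. An example shows that the usual second variation on the critical cone cannot give such a characterization. We also find the exact number of sliding modes needed to test the condition.

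**Key words.** optimal control, pure state and mixed constraints, Pontryagin multipliers, no-gap second-order conditions, sliding modes, convex envelope

**AMS subject classifications.** 49K15, 49J45, 90C48

## 1. Introduction

Second-order optimality conditions prescribe the sign of a quadratic form, the second variation, on a cone of critical directions. For problems with pure state and mixed constraints, Bonnans and Hermant [3] obtained no-gap conditions under the strengthened Legendre–Clebsch condition. Bonnans, Dupuis, and Pfeiffer [1] proved a necessary condition in Pontryagin form, meaning that its multipliers satisfy the minimum principle; see also [10] for control and state constraints. In [2] they gave a sufficient condition for strong quadratic growth. The results of [1] and [2] match under two additional hypotheses: strict complementarity holds, and the second variation is a Legendre form.

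Neither hypothesis is needed in the absence of pure state constraints. In Osmolovskii's theory [12, 13, 14], coercivity on the critical cone and quadratic growth of the Hamiltonian are enough; see also [4]. Dunn [9] showed that coercivity alone is not.

The proof in [1] convexifies the dynamics by means of sliding modes [7, 11]. This selects the multipliers but leaves the second variation unchanged. We ask whether the second variation should be convexified as well. It should, and we prove the following.

1. Under the assumptions of [1], the inequality $\Omega\ge0$ of [1, Theorem 4.9] improves to $\Omega\ge\Gamma$ on a larger cone (Theorem 3.1). The explicit term $\Gamma\ge0$ is the difference between a reduced Hessian and its convex envelope.

2. Let the control sets be bounded and semicontinuous, the Pontryagin multipliers nonsingular, and the state constraints of order at least two strictly complementary. Then strong quadratic growth is equivalent to $\Omega>\Gamma$ together with quadratic growth of the Hamiltonian (Theorem 4.1). We assume no Legendre form, and no strict complementarity for mixed or first-order state constraints.

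3. In the same setting, suppose that $k$ mixed constraints are weakly active while $r$ state constraints are on a boundary arc. Then it suffices to test coercivity on oscillations with $\max\{1,\min(k,r+1)\}$ modes, and this number cannot be lowered (Theorem 5.1). So the classical coercivity condition remains exact if at most one mixed constraint at a time is weakly active along boundary arcs.

4. Otherwise the classical condition can fail to be sufficient. We give two problems with the same multiplier, the same critical cone, and the same coercive second variation on that cone. The Hamiltonian grows quadratically in both. The reference trajectory is a strong minimum of one problem and is not even a weak minimum of the other (Proposition A.1).

The reason is that a small control variation may oscillate rapidly. A mixed constraint restricts each value of the variation, whereas a state constraint restricts only its average. The critical cone imposes both restrictions on one function, and therefore misses some oscillations along boundary arcs.

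Young measures on linearized controls were used by Bonnans, Pfeiffer, and Serea [5] for problems with final-state constraints. Curvature terms defined by weak limits appear in the abstract theory of Christof and Wachsmuth [6]. From [1] we take the partial relaxation, a metric regularity argument, and a truncation. The finite-dimensional correction in our density lemma follows ideas in [8, 18]. Unlike [2], we use the surjectivity assumption for sufficiency too.

Section 2 contains the setting and the results quoted from [1]. Sections 3, 4, and 5 treat the necessary condition, quadratic growth, and the number of modes. The example is in Appendix A.

*Notation.* Time is written as a subscript, and $D$ denotes differentiation in all variables except time. A bar denotes evaluation along the reference trajectory, as in $D\bar c_t=Dc(t,\bar u_t,\bar y_t)$. Multipliers are row vectors, and $x_+=\max(x,0)$.

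## 2. Setting

### 2.1. The optimal control problem

Problem $(P)$ is to minimize $\phi(y_0,y_T)$ over $u\in L^\infty(0,T;\mathbb R^m)$ and $y\in W^{1,\infty}(0,T;\mathbb R^n)$, subject to

$$\dot y_t=f(t,u_t,y_t),\qquad c(t,u_t,y_t)\le0,\qquad g(t,y_t)\le0\qquad\text{for a.a. }t,$$

$$\Phi^E(y_0,y_T)=0,\qquad \Phi^I(y_0,y_T)\le0 .$$

We write $\Phi=(\Phi^E,\Phi^I)$ and fix a feasible trajectory $(\bar u,\bar y)$. It is a *Pontryagin minimum* if, for each $R>\|\bar u\|_\infty$, it is optimal among the feasible trajectories with $\|u\|_\infty\le R$ and $\|u-\bar u\|_1+\|y-\bar y\|_\infty$ small enough. It is a *weak minimum* if it is locally optimal for the uniform norms of $u$ and $y$.

### 2.2. Definitions and assumptions

**Assumption 1.** The maps $f,g$ are $C^\infty$ and $\phi,\Phi$ are $C^2$. The map $c$ is *uniformly quasi-$C^2$*: it is measurable in $t$ and $C^2$ in $(u,y)$, and on compact sets $c,Dc,D^2c$ are bounded and continuous in $(u,y)$, uniformly in $t$.

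For $v\in L^2$ and $z^0\in\mathbb R^n$, let $z[v,z^0]$ solve $\dot z=D\bar f(v,z)$ with $z_0=z^0$.

Put $g_i^{(0)}=g_i$ and $g_i^{(j+1)}=D_tg_i^{(j)}+D_yg_i^{(j)}f$. The *order* $q_i$ of $g_i$ is the first $j$ for which $g_i^{(j)}$ depends on $u$. For $j\le q_i$, the $j$th time derivative of $g_i(t,y_t)$ is $g_i^{(j)}$, and that of $D\bar g_iz$ is $D\bar g_i^{(j)}(v,z)$ [1, Remark 4.3 and Lemma 4.4].

Let $Z_i=\{t:\bar g_{i,t}=0\}$. Let $\mathcal T_i$ be the set of isolated points of $Z_i$ (the *touchpoints*) if $q_i\ge2$, and let $\mathcal T_i=\emptyset$ if $q_i=1$. Put

$$\Delta^0_{g,i}=Z_i\setminus\mathcal T_i,\qquad \Delta^\varepsilon_{g,i}=\{t:\operatorname{dist}(t,\Delta^0_{g,i})\le\varepsilon\},\qquad \Delta^\delta_{c,i}=\{t:\bar c_{i,t}\ge-\delta\},$$

and $I(t)=\{i:\bar c_{i,t}=0\}$.

**Assumption 2.** Each $q_i$ is finite, $\Delta^0_{g,i}$ has finitely many components, and $\mathcal T_i$ is finite. Each $\tau\in\mathcal T_i$ is *reducible*: $\tau\in(0,T)$, and $\bar g_i^{(2)}$ is continuous and negative at $\tau$.

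**Assumption 3.** For some $\delta',\varepsilon'>0$, the map

$$\mathcal S(v,z^0)=\Big(\big(D\bar c_i(v,z)|_{\Delta^{\delta'}_{c,i}}\big)_i,\ \big(D\bar g_iz|_{\Delta^{\varepsilon'}_{g,i}}\big)_i\Big),\qquad z=z[v,z^0],$$

sends $L^2\times\mathbb R^n$ onto $\prod_iL^2(\Delta^{\delta'}_{c,i})\times\prod_iW^{q_i,2}(\Delta^{\varepsilon'}_{g,i})$.

These are Assumptions 3–5 of [1], and they are in force throughout. Put $U(t)=\operatorname{cl}\{u:c(t,u,\bar y_t)<0\}$.

**Lemma 2.1.** *The gradients $D_u\bar c_{i,t}$, for the indices with $t\in\Delta^{\delta'}_{c,i}$, are linearly independent, uniformly for a.a. $t$.*

*Proof.* The first block of $\mathcal S$ is onto, so its adjoint is bounded below by some $2\gamma>0$. This block is a multiplication operator plus a compact operator. Suppose that the uniform independence fails with constant $\gamma$. Then some rational vector $\eta$, supported on these indices, satisfies $|\eta D_u\bar c_t|<\gamma|\eta|$ on a set of positive measure. Take subsets $A$ of this set with $|A|\to0$. The functions $|A|^{-1/2}1_A\,\eta$ tend weakly to zero and contradict the lower bound. ∎

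Consequently there are $\bar v\in L^\infty$ and $\gamma\in(0,1]$ with

$$\bar c_t+D_u\bar c_t\bar v_t\le-\gamma\quad\text{for a.a. }t,\tag{2.1}$$

which is the remaining assumption of [1]. Moreover $U(t)$ coincides with $\{u:c(t,u,\bar y_t)\le0\}$ in a ball around $\bar u_t$ of fixed radius.

Put $H[p]=pf$, $H^a[p,\nu]=pf+\nu c$, and $\Phi[\beta,\Psi]=\beta\phi+\Psi\Phi$. Consider $\lambda=(\beta,\Psi,\nu,\mu)$ satisfying the following *sign and complementarity conditions*:

- $\beta\ge0$, and $\Psi^I\ge0$ vanishes on the inactive endpoint constraints;
- $\nu_i\in L^\infty$ is nonnegative and vanishes outside $\Delta^0_{c,i}$;
- $\mu_i$ is a nonnegative measure on $Z_i$.

Its costate $p\in BV$ solves

$$-dp=D_y\bar H^a\,dt+d\mu\,D\bar g,\qquad p_T=D_{y_T}\bar\Phi[\beta,\Psi].$$

The set $\Lambda_L$ of *Lagrange multipliers* consists of the nonzero such $\lambda$ with $p_0=-D_{y_0}\bar\Phi[\beta,\Psi]$ and $D_u\bar H^a=0$ a.e. The set $\Lambda_P$ of *Pontryagin multipliers* consists of those which also satisfy, with $\kappa=0$,

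$$H[p_t](t,u,\bar y_t)-\bar H_t\ge\kappa|u-\bar u_t|^2\quad\text{for all }u\in U(t),\text{ for a.a. }t.\tag{2.2}$$

A multiplier is *singular* if $\beta=0$. We put $\|\lambda\|=\beta+|\Psi|+\|\nu\|_1+\|\mu\|_{\mathcal M}$.

The *critical cone* $C_2$ consists of the pairs $(v,z)$ with $v\in L^2$ and $z=z[v,z_0]$ such that

- $D\bar\Phi^E(z_0,z_T)=0$, $D\bar\phi(z_0,z_T)\le0$, and $D\bar\Phi_i^I(z_0,z_T)\le0$ for active $i$;
- $D\bar c_i(v,z)\le0$ a.e. on $\Delta^0_{c,i}$, and $D\bar g_iz\le0$ on $Z_i$.

Let $C_2'\subset C_2$ be defined by the further condition that $D\bar g_iz=0$ on $\Delta^0_{g,i}$ whenever $q_i\ge2$. For $\lambda\in\Lambda_L$ and $(v,z)\in C_2$, integration by parts gives

$$D\bar\Phi[\beta,\Psi](z_0,z_T)+\int\nu D\bar c(v,z)\,dt+\int d\mu\,D\bar g\,z=0.\tag{2.3}$$

All terms are nonpositive, so all vanish. Hence $C_2'=C_2$ if the state constraints of order at least two are *strictly complementary*, that is, if some $\lambda\in\Lambda_L$ has $\Delta^0_{g,i}\subset\operatorname{supp}\mu_i$ whenever $q_i\ge2$.

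For $\tau\in\mathcal T_i$ put $\Theta_{i,\tau}(z)=(D\bar g^{(1)}_{i,\tau}z_\tau)^2/|\bar g^{(2)}_{i,\tau}|$. The *second variation* is

$$\Omega[\lambda](v,z)=\int D^2\bar H^a(v,z)^2dt+D^2\bar\Phi[\beta,\Psi](z_0,z_T)^2+\int d\mu\,D^2\bar g\,z^2+\sum_i\sum_{\tau\in\mathcal T_i}\mu_i(\{\tau\})\,\Theta_{i,\tau}(z).$$

It is linear in $\lambda$ and weakly* continuous on bounded sets, since the touchpoints are isolated in $Z_i$.

### 2.3. Partial relaxation

Let $(\hat u^l)_{l\ge1}$ be the bounded, strictly feasible controls of [1, Lemma 3.4]; their values are dense in $U(t)$. Let $\Lambda^M$ be the set of $\lambda\in\Lambda_L$ such that $H[p_t](t,\hat u^l_t,\bar y_t)\ge\bar H_t$ a.e. for $l\le M$.

Problem $(P_M)$ has the variables $x=(u,\alpha,y^0,\theta)\in L^\infty\times L^\infty\times\mathbb R^n\times\mathbb R$ and the state equation

$$\dot y=\Big(1-\sum_{l\le M}\alpha^l\Big)f(t,u,y)+\sum_{l\le M}\alpha^lf(t,\hat u^l,y),\qquad y_0=y^0.\tag{2.4}$$

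It consists in minimizing $\theta$ subject to $\Phi^E=0$ and to the requirement that all components of $\phi-\bar\phi$, $\Phi^I$, $c$, $g$, and $-\alpha$ be at most $\theta$. Put $\bar x=(\bar u,0,\bar y_0,0)$.

**Proposition 2.2** ([1, Lemma 3.5 and its proof, Theorem 3.7, Corollary 3.12]).

(a) *A sequence $\lambda^M\in\Lambda^M$ with $\|\lambda^M\|=1$ has bounded $\|\nu^M\|_\infty$. A subsequence converges weakly\* to an element of $\Lambda_P$, and its costates converge weakly\* in $L^\infty$.*

(b) *Let $(\bar u,\bar y)$ be a Pontryagin minimum. Then either $\lambda,-\lambda\in\Lambda_P$ for some $\lambda$, or the following holds for all large $M$: the derivative of $x\mapsto\Phi^E(y_0,y_T)$ at $\bar x$ is onto, and $\bar x$ is a local solution of $(P_M)$.*

## 3. The convexified necessary condition

### 3.1. Statement

Let $\lambda\in\Lambda_P$. Put $Q_t=D^2_{uu}\bar H^a_t$, and let $J(t)=\{i\in I(t):\nu_{i,t}=0\}$ be the set of *weakly active* mixed constraints. For $s\in\mathbb R^{J(t)}$, extended by zero to $I(t)$, define the *reduced Hessian*

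$$R_t(s)=\min\{Q_t(w):\ D_u\bar c_{i,t}w=-s_i\ \text{ for }i\in I(t)\}.$$

Lemma 3.3 below shows that $R_t$ is a quadratic form, nonnegative on the orthant $\mathbb R_+^{J(t)}$. Let $\operatorname{co}R_t$ be its convex envelope on that orthant.

For $(v,z)\in C_2$, the *slacks* are $s_{i,t}=-D\bar c_{i,t}(v_t,z_t)$, $i\in I(t)$. They are nonnegative, and they vanish outside $J(t)$ by (2.3). We define

$$\Gamma[\lambda](v,z)=\int_0^T\big(R_t-\operatorname{co}R_t\big)(s_t)\,dt\ \ge0 .$$

**Theorem 3.1.** *Let Assumptions 1–3 hold and let $(\bar u,\bar y)$ be a Pontryagin minimum. For each $(v,z)\in C_2'$ there is $\lambda\in\Lambda_P$ such that*

$$\Omega[\lambda](v,z)\ge\Gamma[\lambda](v,z).$$

*Remark 3.2.*

1. The strict critical cone of [1] lies in $C_2'$, and $s=0$ on it. So Theorem 3.1 contains [1, Theorem 4.9].
2. The integrand of $\Gamma$ vanishes where $Q_t$ is positive semidefinite, and where at most one slack is positive.
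3. With two weakly active constraints, write $R_t(s)=As_1^2+2Bs_1s_2+Cs_2^2$. This form is convex if $B\le\sqrt{AC}$. Otherwise its envelope is $(\sqrt A\,s_1+\sqrt C\,s_2)^2$, as one sees by splitting $s$ along the axes. The integrand is therefore $2(B-\sqrt{AC})_+\,s_1s_2$.

### 3.2. Oscillations

**Lemma 3.3.** *Let $\lambda\in\Lambda_P$. For a.a. $t$ the following hold.*

(a) *$R_t$ is a quadratic form, and $0\le R_t(s)\le K|s|^2$ on the orthant, with $K$ independent of $t$.*

(b) *Let $s\in\mathbb R_+^{J(t)}$. Let $\varpi$ be a probability measure on $\mathbb R^m$ with zero mean and finite second moment, carried by $\{w:D_u\bar c_{i,t}w\le s_i,\ i\in I(t)\}$. Then*

$$\int Q_t(w)\,d\varpi(w)\ge\operatorname{co}R_t(s)-R_t(s).$$

(c) *This bound is approached by such measures with at most $\max(1,|\operatorname{supp}s|)$ atoms.*

*Proof.* We drop $t$ and write $a_i=D_u\bar c_i$.

(a) By (2.2), $\bar u_t$ is a local minimizer of the Hamiltonian subject to the mixed constraints, and the active gradients are independent. Hence $Q\ge0$ on the cone

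$$\{w:\ a_iw\le0\text{ for }i\in J,\ \ a_iw=0\text{ for }i\in I\setminus J\}.$$

For $s\ge0$, the affine space defining $R(s)$ lies in this cone. So $Q$ is bounded below on it and attains its minimum. The minimizers are characterized by linear equations. Choosing one for each basis vector of $\mathbb R^J$ gives a linear map $W$ such that $Ws$ is a minimizer for every $s\in\mathbb R^J$. Thus $R(s)=Q(Ws)$. The upper bound follows from Lemma 2.1.

(b) For $i\in I\setminus J$, the function $a_iw$ is nonpositive with zero mean, so it vanishes $\varpi$-a.e. The vector $s'(w)=(s_i-a_iw)_{i\in J}$ is nonnegative with mean $s$, and $Q(w)\ge R(s'-s)$. By Jensen's inequality,

$$\int R(s'-s)\,d\varpi=\int R(s')\,d\varpi-R(s)\ge\operatorname{co}R(s)-R(s).$$

(c) We may assume $s\ne0$. Let $s=\sum_j\rho^js^j$ be a convex combination in the orthant, with positive weights. Then

$$\sum_j\rho^jR(s^j)\ge\Big(\sum_j\rho^j\sqrt{R(s^j)}\Big)^2.$$

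The linear program

$$\min\Big\{\sum_j\tau_j\sqrt{R(s^j)}:\ \tau\ge0,\ \sum_j\tau_js^j=s\Big\}$$

has a solution with at most $|\operatorname{supp}s|$ nonzero entries. For these indices put

$$h_j=\tau_j\sqrt{R(s^j)}+\epsilon,\qquad \tilde\rho^j=h_j\Big/\sum_l h_l,\qquad \tilde s^j=\tau_js^j/\tilde\rho^j.$$

Then $\sum\tilde\rho^j\tilde s^j=s$ and $\sum\tilde\rho^jR(\tilde s^j)\le(\sum h_j)^2$. Hence combinations of $|\operatorname{supp}s|$ points suffice to approach $\operatorname{co}R(s)$. Take the atoms $W(\tilde s^j-s)$ with weights $\tilde\rho^j$. ∎

**Definition 3.4.** An *oscillation with $N$ modes* of $(v,z)\in C_2$ is a family $\pi=(\rho^j,w^j)_{j\le N}$ of bounded measurable functions such that

$$\rho^j\ge0,\qquad \sum_j\rho^j=1,\qquad \sum_j\rho^jw^j=0,\qquad D\bar c_i(v+w^j,z)\le0\ \text{ a.e. on }\Delta^0_{c,i}.$$

For $\lambda\in\Lambda_L$ we put $\Sigma[\lambda](\pi)=\int\sum_j\rho^jD^2_{uu}\bar H^a(w^j)^2\,dt$.

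The sum $\Omega+\Sigma$ is obtained from $\Omega$ by replacing $D^2\bar H^a(v,z)^2$ with $\sum_j\rho^jD^2\bar H^a(v+w^j,z)^2$. Convex combinations of oscillations are formed by joining the families and rescaling the weights. The term $\Sigma$ is affine under this operation.

**Corollary 3.5.** *For $\lambda\in\Lambda_P$ and $(v,z)\in C_2$,*

$$-\Gamma[\lambda](v,z)=\inf_\pi\Sigma[\lambda](\pi).$$

*The infimum is unchanged if at most $\max(1,|\operatorname{supp}s_t|)$ weights may be nonzero at time $t$.*

*Proof.* Lemma 3.3(b) gives one inequality. For the other, select the measures of Lemma 3.3(c) measurably [15], with error at most $\epsilon$. Replace them by the Dirac mass at zero at the times where some atom has norm above $L$. Let $L\to\infty$, and then $\epsilon\to0$. ∎

### 3.3. Proof of Theorem 3.1

Call $(v,z)\in C_2'$ *regular* if there is $r>0$ such that, for all $i$, we have $D\bar c_i(v,z)\le0$ a.e. on $\Delta^r_{c,i}$ and $D\bar g_iz\le0$ on $\Delta^r_{g,i}$. Put

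$$\ell(z)=\big(z_0,\ z_T,\ (z_\tau)_{\tau\in\bigcup_i\mathcal T_i}\big).$$

**Lemma 3.6.** *Each $(v,z)\in C_2'$ is the limit in $L^2\times W^{1,2}$ of regular directions whose slacks are $t_ks$, with scalars $t_k\to1$.*

*Proof.* Let $d=(v,z_0)$ and $\mathcal Sd=(\varphi,\psi)$. For small $r>0$ we define approximations as follows.

- Let $\varphi_i^r$ be zero on $\Delta^r_{c,i}\setminus\Delta^0_{c,i}$ and equal to $\varphi_i$ elsewhere.
- If $q_i=1$, let $\psi_i^r=\operatorname{sign}(\psi_i)(|\psi_i|-r)_+$.
- If $q_i\ge2$, then $\psi_i$ vanishes on $\Delta^0_{g,i}$, a finite union of nondegenerate intervals. Choose $\psi_i^r$ vanishing near these intervals and converging to $\psi_i$ in $W^{q_i,2}$.

Then $(\varphi^r,\psi^r)\to(\varphi,\psi)$. A bounded right inverse of $\mathcal S$ yields $d^r\to d$ with $\mathcal Sd^r=(\varphi^r,\psi^r)$.

Regard $\ell$ as a linear function of $d$. The span of the vectors $\ell(d^r)$ is finite-dimensional, so it contains $\ell(d)$. Let $\ell(d^{r_1}),\dots,\ell(d^{r_L})$ be a basis of it. There are coefficients $\eta_l^r\to0$ such that

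$$\hat d^r=d^r+\sum_l\eta^r_ld^{r_l}\quad\text{satisfies}\quad \ell(\hat d^r)=\ell(d).$$

So $\hat d^r$ satisfies the endpoint and touchpoint conditions of $C_2$.

Take $r\le\min_lr_l$ so small that $\sum_l|\eta_l^r|<1$, and write $\mathcal S\hat d^r=(\hat\varphi,\hat\psi)$. Then $\hat\varphi_i=(1+\sum_l\eta^r_l)\varphi_i$ on $\Delta^0_{c,i}$, and $\hat\varphi_i=0$ on $\Delta^r_{c,i}\setminus\Delta^0_{c,i}$. If $q_i\ge2$, then $\hat\psi_i$ vanishes near $\Delta^0_{g,i}$. If $q_i=1$, then $\hat\psi_i\le0$ on $\{\psi_i\le r\}$, which is a neighborhood of $\Delta^0_{g,i}$. ∎

In the next two lemmas, $M$ is such that the second alternative of Proposition 2.2(b) holds.

Given measurable weights $\rho^j\ge0$ with sum one and controls $u^1,\dots,u^N$, let $y$ solve (2.4) with $f(t,u,y)$ replaced by $\sum_j\rho^jf(t,u^j,y)$. Define the penalty

$$\begin{aligned}\mathcal P={}&|\Phi^E|+(\phi-\bar\phi-\theta)_++\sum_i(\Phi^I_i-\theta)_++\sum_i\max_t\,(g_i(t,y_t)-\theta)_+\\&+\sum_l\int(-\alpha^l-\theta)_+dt+\sum_{i,j}\int\rho^j\big(c_i(t,u^j,y)-\theta\big)_+dt .\end{aligned}$$

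**Lemma 3.7.** *There are $K>0$ and an $L^\infty$ ball around $\bar x$, independent of $N$ and $\rho$, such that $\theta+K\mathcal P\ge0$ whenever all the points $(u^j,\alpha,y^0,\theta)$ lie in this ball.*

*Proof.* First let $N=1$. We argue as in [1, Lemma A.10]. Let $m_t$ be the largest violation at time $t$ of the constraints $c\le\theta$ and $-\alpha\le\theta$. Put $\epsilon_t=2m_t/\gamma$, with $\gamma$ as in (2.1). For $x$ near $\bar x$ and with $y$ frozen,

$$c_i(t,u+\epsilon\bar v,y)-\theta\le(1-\epsilon)\big(c_i(t,u,y)-\theta\big)-\epsilon\gamma/2\le0,\qquad -\alpha^l-\epsilon\le\theta .$$

Replacing $(u,\alpha^l)$ by $(u+\epsilon\bar v,\alpha^l+\epsilon)$ moves the state by $O(\|m\|_1)$ uniformly. After this change, every constraint is violated by $O(\mathcal P)$ in the uniform norm.

By Lyusternik's theorem, a further $L^\infty$ change of size $O(\mathcal P)$ restores $\Phi^E=0$. Increasing $\theta$ by $O(\mathcal P)$ then gives a feasible point near $\bar x$. Local optimality yields the inequality.

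For general $N$, take measurable partitions $(A_j^k)_j$ of $[0,T]$ with $1_{A_j^k}\to\rho^j$ weakly* in $L^\infty$. Apply the case $N=1$ to the controls $\sum_j1_{A^k_j}u^j$. Their states converge uniformly to $y$, and their penalties converge to $\mathcal P$. ∎

**Lemma 3.8.** *If $(v,z)$ is regular, there is $\lambda\in\Lambda^M$ such that $\Omega[\lambda](v,z)+\Sigma[\lambda](\pi)\ge0$ for all oscillations $\pi$ of $(v,z)$.*

*Proof.* Call an oscillation *regular* if, for some $r>0$, its modes vanish on $\{|v|>1/r\}$ and on every $\Delta^r_{c,i}\setminus\Delta^0_{c,i}$. By dominated convergence it suffices to treat regular oscillations. They form a convex family.

*(a) Test points.* Fix a regular $\pi$, and an $r>0$ that works for both $\pi$ and $(v,z)$. For $h=f$ or $h=c_i$, put

$$\langle D^2h\rangle=\sum_j\rho^jD^2\bar h(v+w^j,z)^2=D^2\bar h(v,z)^2+\sum_j\rho^jD^2_{uu}\bar h(w^j)^2 .$$

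Let $e^j_t$ be the solution of least norm of

$$D_u\bar c_i\,e^j=\tfrac12\langle D^2c_i\rangle-\tfrac12D^2\bar c_i(v+w^j,z)^2,\qquad i\in I(t).$$

Then $\sum_j\rho^je^j=0$. Each $e^j$ is bounded, by Lemma 2.1 and the regularity of $\pi$.

Following [1, Lemma A.11], put

$$v^k=1_{\{|v|\le k\}}v,\qquad \sigma=\sigma_k=\big(\|v^k-v\|_2+1/k\big)/k.$$

Then $\sigma\|v^k\|_\infty\to0$ and $\|v^k-v\|_1\le\|v^k-v\|_2^2/k=o(\sigma)$.

For $X=(\tilde v,\omega,\xi^0,\vartheta)\in L^\infty\times L^\infty\times\mathbb R^n\times\mathbb R$, consider

$$u^j=\bar u+\sigma(v^k+w^j)+\sigma^2(\tilde v+e^j),\qquad \alpha=\sigma^2\omega,\qquad y^0=\bar y_0+\sigma z_0+\sigma^2\xi^0,\qquad \theta=\sigma^2\vartheta .$$

Taylor's formula and Gronwall's lemma give $y=\bar y+\sigma z+\sigma^2\xi+o(\sigma^2)$ uniformly, where

$$\dot\xi=D\bar f(\tilde v,\xi)+\sum_l\omega^l\big(f(t,\hat u^l,\bar y)-\bar f\big)+\tfrac12\langle D^2f\rangle,\qquad \xi_0=\xi^0 .$$

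*(b) The penalty.* Put

$$\begin{aligned}\chi^h&=D\bar h(\xi_0,\xi_T)+\tfrac12D^2\bar h(z_0,z_T)^2&&\text{for }h=\phi,\Phi^E,\Phi^I,\\ \chi^c_i&=D\bar c_i(\tilde v,\xi)+\tfrac12\langle D^2c_i\rangle&&\text{on }\Delta^0_{c,i},\\ \chi^g_{i,t}&=D\bar g_{i,t}\xi_t+\tfrac12D^2\bar g_{i,t}z_t^2+\tfrac12\,1_{\{t\in\mathcal T_i\}}\Theta_{i,t}(z)&&\text{on }Z_i.\end{aligned}$$

We estimate the upper limit of each term of $\sigma^{-2}\mathcal P$.

*Endpoint terms and $\alpha$.* By criticality, the endpoint terms contribute at most $|\chi^{\Phi^E}|$, $(\chi^\phi-\vartheta)_+$, and $(\chi_i^{\Phi^I}-\vartheta)_+$ for active $i$. The term in $\alpha^l$ contributes $\int(-\omega^l-\vartheta)_+dt$.

*Mixed constraints.* Outside $\Delta^r_{c,i}$, the function $c_i(t,u^j,y)-\theta$ is negative for large $k$. On $\Delta^r_{c,i}$, the first-order term $D\bar c_i(v+w^j,z)$ is nonpositive. So the function is at most

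$$\bar c_i+\sigma^2\big(D\bar c_i(\tilde v+e^j,\xi)+\tfrac12D^2\bar c_i(v+w^j,z)^2-\vartheta\big),$$

up to a remainder that is $o(\sigma^2)$ in $L^1$. By the choice of $e^j$ and dominated convergence, the contribution is at most $\int_{\Delta^0_{c,i}}(\chi_i^c-\vartheta)_+dt$.

*State constraints.* The times at which $g_i(t,y_t)>\theta$ can accumulate only in $Z_i$. Near $\Delta^0_{g,i}$ we have $\bar g_i+\sigma D\bar g_iz\le0$. For $t\to\tau\in\mathcal T_i$,

$$\bar g_{i,t}+\sigma D\bar g_{i,t}z_t\le\tfrac12\big(\bar g^{(2)}_{i,\tau}+o(1)\big)(t-\tau)^2+\sigma\big(D\bar g^{(1)}_{i,\tau}z_\tau+o(1)\big)(t-\tau)\le\tfrac12\sigma^2\Theta_{i,\tau}(z)+o(\sigma^2).$$

The contribution is therefore at most $\max_{Z_i}(\chi^g_i-\vartheta)_+$, taken to be zero if $Z_i$ is empty.

*(c) Duality.* Let $\mathcal B$ be the set of pairs $(\lambda,\eta)$ such that $\lambda$ satisfies the sign and complementarity conditions, $\eta\in L^\infty(0,T;\mathbb R^M_+)$, and

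$$\beta,\ |\Psi^E|,\ \Psi_i^I,\ \|\nu_i\|_\infty,\ \|\mu_i\|_{\mathcal M},\ \|\eta^l\|_\infty\le K.$$

This set is convex and weakly* compact. Lemma 3.7 and step (b) give $\max_{\mathcal B}\mathcal L\ge0$ for each $(X,\pi)$, where

$$\mathcal L=\vartheta\,(1-\mathsf m)+\beta\chi^\phi+\Psi^E\chi^{\Phi^E}+\Psi^I\chi^{\Phi^I}+\int\nu\chi^cdt+\int d\mu\,\chi^g-\int\eta\,\omega\,dt$$

and $\mathsf m$ is the total mass of $\beta,\Psi^I,\nu,\mu,\eta$.

The function $\mathcal L$ is affine and weakly* continuous in $(\lambda,\eta)$. It is also affine in $X$ and the covariance $\sum_j\rho^jw^j\otimes w^j$, jointly. By the minimax theorem [16], a single $(\lambda,\eta)\in\mathcal B$ satisfies $\mathcal L\ge0$ for all $(X,\pi)$. Integrating by parts against its costate gives

$$\begin{aligned}\mathcal L={}&\vartheta(1-\mathsf m)+\big(p_0+D_{y_0}\bar\Phi[\beta,\Psi]\big)\xi^0+\int D_u\bar H^a\,\tilde v\,dt\\&+\sum_l\int\omega^l\big(H[p](t,\hat u^l,\bar y)-\bar H-\eta^l\big)dt+\tfrac12\big(\Omega[\lambda](v,z)+\Sigma[\lambda](\pi)\big).\end{aligned}$$

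Since $X$ ranges over a vector space, all its coefficients vanish. If $\lambda=0$, then $p=0$ and $\eta=0$, which contradicts $\mathsf m=1$. Hence $\lambda\in\Lambda^M$, and the last term is nonnegative. ∎

*Proof of Theorem 3.1.* Suppose first that $\lambda,-\lambda\in\Lambda_P$. Then $\nu=0$, and both $Q_t$ and $-Q_t$ are nonnegative on the cone in the proof of Lemma 3.3(a). So $\Gamma[\pm\lambda]=0$, and one of the two signs gives $\Omega\ge0$.

Otherwise, take the directions $(v^k,z^k)$ of Lemma 3.6. If $(\rho^j,w^j)$ is an oscillation of $(v,z)$, then $(\rho^j,t_kw^j)$ is an oscillation of $(v^k,z^k)$. For large $k$, Lemma 3.8 gives $\lambda^k\in\Lambda^k$, normalized by $\|\lambda^k\|=1$, such that

$$\Omega[\lambda^k](v^k,z^k)+t_k^2\,\Sigma[\lambda^k](\pi)\ge0\quad\text{for all oscillations }\pi\text{ of }(v,z).$$

Pass to the limit by Proposition 2.2(a), and apply Corollary 3.5. ∎

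*Remark 3.9.* Smoothness of $f$ in $t$ was used only to differentiate the state constraints. The proof therefore remains valid if one adds a state component with uniformly quasi-$C^2$ dynamics that enters only the cost.

## 4. Quadratic growth

### 4.1. Statement

We say that *strong quadratic growth* holds if there are $\kappa,\epsilon>0$ such that

$$\phi(y_0,y_T)\ge\bar\phi+\kappa\big(\|u-\bar u\|_2^2+|y_0-\bar y_0|^2\big)\tag{4.1}$$

for all feasible trajectories with $\|y-\bar y\|_\infty\le\epsilon$. We say that *the Hamiltonian grows quadratically* if (2.2) holds for some $\lambda\in\Lambda_P$ and some $\kappa>0$.

The minimum principle gives no information outside $U(t)$; see [1, Appendix C]. We therefore need the following assumption, which is of the type used in [2].

**Assumption 4.** The sets $U(t)$ lie in a fixed ball. For each $\epsilon>0$ there is $\delta>0$ such that, for a.a. $t$,

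$$c(t,u,y)\le0\ \text{ and }\ |y-\bar y_t|\le\delta\quad\Longrightarrow\quad\operatorname{dist}(u,U(t))\le\epsilon.$$

By (2.1), this holds if $c$ is convex in $u$ and the mixed constraints bound the control uniformly.

**Theorem 4.1.** *Let Assumptions 1–4 hold, and consider the following properties.*

(i) *Strong quadratic growth holds.*

(ii) *The Hamiltonian grows quadratically, and for each nonzero $(v,z)\in C_2$ there is $\lambda\in\Lambda_P$ with $\Omega[\lambda](v,z)>\Gamma[\lambda](v,z)$.*

*Then* (ii) *implies* (i). *If $C_2'=C_2$ and no Pontryagin multiplier is singular, then* (i) *implies* (ii).

### 4.2. Proof of Theorem 4.1

Write $\delta u=u-\bar u$ and $\delta y=y-\bar y$. For $\lambda\in\Lambda_L$ put

$$G_t(u,y)=H^a[p_t,\nu_t](t,u,y)-\bar H^a_t-D_y\bar H_t^a\,\delta y,\qquad E_t(u,y)=G_t(u,y)-\nu_tc(t,u,y).$$

Both $G_t$ and $DG_t$ vanish at $(\bar u_t,\bar y_t)$, and $E_t(u,\bar y_t)=H[p_t](t,u,\bar y_t)-\bar H_t$.

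**Lemma 4.2.** *Let $\lambda\in\Lambda_P$ satisfy (2.2) with $\kappa>0$. There are $K,\delta>0$ such that, for a.a. $t$,*

$$E_t(u,y)\ge\tfrac\kappa2|\delta u|^2-K|\delta y|^2\quad\text{whenever }c(t,u,y)\le0\text{ and }|\delta y|\le\delta .$$

*Proof.* Suppose first that $|\delta u|\le r$, with $r$ and $\delta$ small. By Lemma 2.1 and the inverse function theorem, there is $u'$ with $|u'-u|=O(|\delta y|)$ and

$$c_i(t,u',\bar y_t)=c_i(t,u,y)\quad\text{whenever }t\in\Delta^{\delta'}_{c,i}.$$

The other constraints remain negative, so $u'\in U(t)$. Moreover,

$$E_t(u,y)-E_t(u',\bar y_t)=G_t(u,y)-G_t(u',\bar y_t)=O\big(|\delta y|(|\delta u|+|\delta y|)\big).$$

Since $E_t(u',\bar y_t)\ge\kappa|u'-\bar u_t|^2$, Young's inequality gives the claim.

If $|\delta u|>r$, then Assumption 4 and (2.2) give $E_t(u,y)\ge\kappa|\delta u|^2-o(1)$ uniformly as $\delta\to0$. The claim follows for small $\delta$. ∎

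*Proof that* (ii) *implies* (i). Suppose that (i) fails. Then there are feasible $(u^k,y^k)$ with $\|\delta y^k\|_\infty\to0$ and

$$\phi(y^k_0,y^k_T)-\bar\phi<\sigma_k^2/k,\qquad\text{where }\sigma_k^2=\|\delta u^k\|_2^2+|\delta y^k_0|^2>0.$$

The controls are bounded by Assumption 4, so $\|\delta y^k\|_\infty=O(\sigma_k)$ by Gronwall's lemma.

For $\lambda\in\Lambda_L$, feasibility gives

$$\beta\big(\phi(y_0^k,y_T^k)-\bar\phi\big)\ge\Phi[\beta,\Psi](y^k_0,y^k_T)-\bar\Phi[\beta,\Psi]+\int d\mu\,\big(g(t,y^k)-\bar g\big)-\sum_{i,\,\tau\in\mathcal T_i}\mu_i(\{\tau\})\,g_i(\tau,y^k_\tau).$$

Expanding the right-hand side and integrating by parts, we obtain

$$\begin{aligned}&\int E_t(u^k,y^k)\,dt+\tfrac12D^2\bar\Phi[\beta,\Psi](\delta y^k_0,\delta y^k_T)^2+\tfrac12\int d\mu\,D^2\bar g\,(\delta y^k)^2\\&\qquad-\sum_{i,\,\tau\in\mathcal T_i}\mu_i(\{\tau\})\,g_i(\tau,y^k_\tau)\le o(\sigma_k^2).\end{aligned}\tag{4.2}$$

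*(a) The limit direction.* Let $\bar\lambda$ satisfy (2.2) with $\kappa>0$. Lemma 4.2 and (4.2), applied to $\bar\lambda$, give $\sigma_k=O(\|\delta y^k\|_\infty)$. In particular $\sigma_k\to0$.

Put $(v^k,z^k)=(\delta u^k,\delta y^k)/\sigma_k$. Along a subsequence, $v^k\rightharpoonup v$ in $L^2$ and $z^k\to z$ uniformly, with $z\ne0$. We may also assume that $v^k$ generates a Young measure $(\varpi_t)$ [17]. It has mean $v_t$ and an integrable second moment.

The linearization errors in the state equation and in the mixed constraints, divided by $\sigma_k$, are $O(\sigma_k)$ in $L^1$. Hence $z=z[v,z_0]$, and $(D\bar c_i(v^k,z^k))_+\to0$ in $L^1(\Delta^0_{c,i})$. It follows that $\varpi_t$ is carried by

$$\{w:\ D\bar c_{i,t}(w,z_t)\le0\text{ for }i\in I(t)\}.$$

Linearizing the cost and the other constraints shows that $(v,z)\in C_2$.

Choose $\lambda$ for $(v,z)$ according to (ii). By Corollary 3.5, $\Omega-\Gamma$ is superadditive and positively homogeneous in $\lambda$. After adding a small multiple of $\bar\lambda$, we may therefore assume that Lemma 4.2 also applies to $\lambda$.

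*(b) The integral term.* By Lemma 4.2, $\sigma_k^{-2}E_t(u^k,y^k)\ge-K'$ for a constant $K'$. Since $E_t\ge G_t$ at feasible points, for each $L$ we also have

$$\sigma_k^{-2}E_t(u^k,y^k)\ge\tfrac12D^2\bar H^a(v^k,z)^2-o(1)\quad\text{uniformly on }\{|v^k|\le 2L\}.$$

Combine the two bounds using a continuous cutoff in $v^k$, equal to one for $|v^k|\le L$ and to zero for $|v^k|\ge2L$. Let $k\to\infty$, and then $L\to\infty$. This gives

$$\begin{aligned}\liminf_k\ \frac2{\sigma_k^2}\int E_t(u^k,y^k)\,dt&\ge\iint D^2\bar H^a_t(w,z_t)^2\,d\varpi_t(w)\,dt\\&\ge\int D^2\bar H^a(v,z)^2dt-\Gamma[\lambda](v,z).\end{aligned}$$

The last step is Lemma 3.3(b), applied to $\varpi_t$ translated by $-v_t$.

*(c) The touchpoints.* Let $\tau\in\mathcal T_i$ and $h\in\mathbb R$. Integrating $g_i^{(1)}(t,y^k_t)$ from $\tau$ to $\tau+\sigma_kh$ gives

$$0\ge g_i(\tau+\sigma_kh,y^k_{\tau+\sigma_kh})=g_i(\tau,y^k_\tau)+\sigma_k^2\big(\tfrac12\bar g^{(2)}_{i,\tau}h^2+hD\bar g^{(1)}_{i,\tau}z_\tau\big)+o(\sigma_k^2).$$

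Maximizing in $h$ yields $\liminf_k\big(-2\sigma_k^{-2}g_i(\tau,y^k_\tau)\big)\ge\Theta_{i,\tau}(z)$.

Dividing (4.2) by $\sigma_k^2/2$, we conclude that $\Omega[\lambda](v,z)-\Gamma[\lambda](v,z)\le0$. This contradicts the choice of $\lambda$. ∎

*Proof that* (i) *implies* (ii). Add a state $\zeta$ with $\dot\zeta=|u-\bar u_t|^2$. Subtract $\kappa(\zeta_T-\zeta_0+|y_0-\bar y_0|^2)$ from the cost, with $\kappa$ as in (4.1). The reference trajectory is a Pontryagin minimum of the new problem, and Theorem 3.1 applies to it by Remark 3.9.

The new costate component is the constant $-\kappa\beta$. So a Pontryagin multiplier of the new problem belongs to $\Lambda_P$ and satisfies (2.2) with the constant $\kappa\beta$. It is nonsingular, and we normalize it by $\beta=1$. The direction $(v,z)=0$ provides such a multiplier, so the Hamiltonian grows quadratically.

The modification lowers $\Omega$ by $2\kappa(\|v\|_2^2+|z_0|^2)$ and does not increase $\Sigma$. By Theorem 3.1 and Corollary 3.5, each $(v,z)\in C_2$ therefore has a multiplier $\lambda\in\Lambda_P$ with $\beta=1$ and

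$$\Omega[\lambda](v,z)-\Gamma[\lambda](v,z)\ge2\kappa\big(\|v\|_2^2+|z_0|^2\big).\tag{4.3}$$

This proves (ii). ∎

## 5. The number of modes

### 5.1. Statement

Suppose that no Pontryagin multiplier is singular. By Proposition 2.2(a), the convex set $\Lambda_1=\{\lambda\in\Lambda_P:\beta=1\}$ is then weakly* compact. We say that the second variation is *$N$-coercive* if there is $\kappa>0$ such that

$$\max_{\lambda\in\Lambda_1}\big(\Omega[\lambda](v,z)+\Sigma[\lambda](\pi)\big)\ge\kappa\big(\|v\|_2^2+|z_0|^2\big)\tag{5.1}$$

for all $(v,z)\in C_2$ and all its oscillations $\pi$ with $N$ modes. For $N=1$ this is the usual coercivity on the critical cone.

Fix any $\lambda^\circ\in\Lambda_L$, and put

$$n_w(t)=|\{i\in I(t):\nu^\circ_{i,t}=0\}|,\qquad n_b(t)=|\{i:t\in\Delta^0_{g,i}\}|.$$

**Theorem 5.1.** *Let Assumptions 1–4 hold, let $C_2'=C_2$, and let no Pontryagin multiplier be singular. Let $N\ge1$ satisfy*

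$$N\ge\min\big(n_w(t),\,n_b(t)+1\big)\quad\text{for a.a. }t.\tag{5.2}$$

*Then strong quadratic growth holds if and only if the Hamiltonian grows quadratically and the second variation is $N$-coercive.*

*The bound is sharp. For any integers $n_w\ge2$ and $n_b\ge1$, there is a problem with these constant values for which the equivalence fails with $N=\min(n_w,n_b+1)-1$.*

*Remark 5.2.* Without boundary arcs, $N=1$ suffices, in agreement with Osmolovskii's theory. It also suffices if at most one mixed constraint at a time is weakly active along the boundary arcs, even when $Q_t$ is indefinite.

### 5.2. Proof of Theorem 5.1

Necessity follows from (4.3) and Corollary 3.5. Sharpness is proved in Appendix A.

For sufficiency, fix $(v,z)\in C_2$. Let $\Pi$ be the convex hull of those oscillations of $(v,z)$ that have at most $\max(1,n_w(t))$ nonzero weights at time $t$. By (2.3), $|\operatorname{supp}s_t|\le n_w(t)$. Corollary 3.5 and the minimax theorem then give

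$$\max_{\lambda\in\Lambda_1}(\Omega-\Gamma)[\lambda](v,z)=\inf_{\pi\in\Pi}\ \max_{\lambda\in\Lambda_1}\big(\Omega[\lambda](v,z)+\Sigma[\lambda](\pi)\big).$$

By Theorem 4.1, it is enough to prove (5.1) for each $\pi=(\rho^j,w^j)_{j\le L}\in\Pi$.

*(a) Decomposition.* Let $\mathcal R_t$ be the set of probability vectors $\rho'\in\mathbb R^L$ that have at most $N$ nonzero entries and satisfy

$$D_u\bar g^{(q_i)}_{i,t}\sum_j\rho'^jw^j_t=0\quad\text{whenever }t\in\Delta^0_{g,i}.\tag{5.3}$$

We claim that $\rho_t$ lies in the convex hull of $\mathcal R_t$. If $n_w(t)\le N$, this follows from the definition of $\Pi$. Otherwise $n_b(t)+1\le N$ by (5.2). The probability vectors satisfying (5.3) form a polytope containing $\rho_t$, and its vertices have at most $n_b(t)+1$ nonzero entries. This proves the claim.

By Carathéodory's theorem and measurable selection, we can write

$$\rho_t=\sum_{l\le L}\tau_{l,t}\,\rho_{l,t},$$

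with measurable convex coefficients $\tau_{l,t}$ and measurable $\rho_{l,t}\in\mathcal R_t$. Put $m_l=\sum_j\rho_l^jw^j$. Then $\sum_l\tau_lm_l=0$.

*(b) A correction operator.* Restricting the components of $\mathcal S$ to $\Delta^0_{c,i}$ and $\Delta^0_{g,i}$ gives a surjective map $\mathcal S_0$. Fix a bounded right inverse $\mathcal S_0^{-1}$. For $m\in L^2$ define

$$(e[m],\zeta^0[m])=-\mathcal S_0^{-1}\Big(\big(D_y\bar c_i\,z[m,0]\big)_i,\ \big(D\bar g_i\,z[m,0]\big)_i\Big),\qquad \zeta[m]=z\big[m+e[m],\zeta^0[m]\big].$$

By construction,

$$D\bar c_i(e[m],\zeta[m])=0\ \text{ on }\Delta^0_{c,i},\qquad D\bar g_i\,\zeta[m]=0\ \text{ on }\Delta^0_{g,i}.\tag{5.4}$$

The map $m\mapsto\ell(\zeta[m])$ is linear and bounded. Hence $\ell(\zeta[m])=\int Y_tm_t\,dt$ for a matrix function $Y\in L^2$.

*(c) Chattering.* Apply Lyapunov's convexity theorem on each of $k$ equal subintervals of $[0,T]$. This gives partitions $(A^k_l)_l$ such that $1_{A^k_l}\to\tau_l$ weakly* and

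$$\int Ym^k\,dt=0,\qquad\text{where }m^k=\sum_l1_{A_l^k}m_l.$$

In particular $m^k\rightharpoonup0$, so $z[m^k,0]\to0$ uniformly.

By (5.3), the $q_i$th derivative of $D\bar g_i\,z[m^k,0]$ on $\Delta^0_{g,i}$ equals $D_y\bar g_i^{(q_i)}z[m^k,0]$. Thus the argument of $\mathcal S_0^{-1}$ tends to zero in norm. Consequently $e^k=e[m^k]\to0$ in $L^2$, and $\zeta^k=\zeta[m^k]\to0$ uniformly. Also $\ell(\zeta^k)=0$.

Put

$$v^k=v+m^k+e^k,\qquad z^k=z+\zeta^k,\qquad \rho^k=\sum_l1_{A^k_l}\rho_l.$$

By (5.4),

$$D\bar c_i(v+w^j+e^k,z^k)=D\bar c_i(v+w^j,z)\le0\quad\text{on }\Delta^0_{c,i}.$$

Together with the second part of (5.4) and $\ell(\zeta^k)=0$, this shows that $(v^k,z^k)\in C_2$ and that $\pi^k=(\rho^{k,j},w^j-m^k)_j$ is an oscillation of it. At most $N$ weights are nonzero at any time, so after relabeling $\pi^k$ has $N$ modes.

*(d) Passage to the limit.* Let $\lambda^k\in\Lambda_1$ realize (5.1) for $(v^k,z^k)$ and $\pi^k$. Along a subsequence, $\lambda^k\to\lambda\in\Lambda_1$ weakly*. The costates are bounded in $BV$, so we may assume that they converge a.e. By stationarity and Lemma 2.1, $\nu^k$ also converges boundedly a.e.

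The first integral in $\Omega[\lambda^k](v^k,z^k)+\Sigma[\lambda^k](\pi^k)$ is

$$\int\sum_j\rho^{k,j}D^2\bar H^a[p^k,\nu^k](v+w^j+e^k,z^k)^2\,dt.$$

Here $\rho^k\to\rho$ weakly* and the other factor converges in $L^1$. The remaining terms converge because $z^k\to z$ uniformly. The limit of the sum is therefore $\Omega[\lambda](v,z)+\Sigma[\lambda](\pi)$. Since $v^k\rightharpoonup v$, we have $\liminf_k\|v^k\|_2\ge\|v\|_2$, and (5.1) holds for $\pi$. ∎

## Appendix A. An example

Let $d\ge2$ and $T=1$. The control is $u=(a,b)\in\mathbb R^d\times\mathbb R^{d-1}$, and the state is $(x,\xi,\eta)\in\mathbb R^{d-1}\times\mathbb R\times\mathbb R$. Put

$$S(a)=\sum_ia_i,\qquad P(a)=\sum_{i<j}a_ia_j,\qquad La=(a_i-a_d)_{i<d},$$

and

$$F_1=S(a)^2+10d^2\big(P(a)+|b-La|^2\big),\qquad F_2=S(a)^2+10d^2\big(P(a)+|b|^2+|La|^2\big).$$

For $F=F_1$ or $F=F_2$, we minimize $\eta_1-2\xi_1^2$ subject to

$$\dot x=b,\qquad \dot\xi=S(a),\qquad \dot\eta=F(a,b)-\sum_ix_i,\qquad \xi_0=\eta_0=0,$$

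$$a\ge0,\qquad |u|^2\le1,\qquad x\le0 .$$

The initial value $x_0$ is free, and the reference trajectory is zero.

**Proposition A.1.** *Both problems satisfy Assumptions 1–4, with $n_w=d$ and $n_b=d-1$. They have the same multiplier, which is nonsingular and unique up to scaling. They have the same critical cone, and the same second variation on its linear span. In both, the Hamiltonian grows quadratically and the second variation is coercive on the critical cone.*

*For $F_2$, strong quadratic growth holds. For $F_1$, the second variation is $(d-1)$-coercive, but the reference trajectory is not a weak minimum.*

*Proof.* The state constraints are of order one and active on all of $[0,1]$. The map $\mathcal S$ returns $-a$ and the $x$-component of $z$, and it is onto because $x_0$ is free. The other assumptions are immediate.

The multiplier equations force $p_x=0$, $p_\xi=0$, $p_\eta=\beta$, $\nu=0$, and $d\mu_i=\beta\,dt$, and they determine $\Psi$ from $\beta$. Take $\beta=1$. The Hamiltonian is then $F(a,b)$, which is at least a positive multiple of $|u|^2$ when $a\ge0$.

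By (2.3), the $x$-component of a critical direction vanishes. So the critical directions are given by $v=(a,0)$ with $a\ge0$ and $z_0=0$. On their span, both problems have

$$\Omega=2\int F(a,0)\,dt-4\Big(\int S(a)\,dt\Big)^2,\qquad F_1(a,0)=F_2(a,0).$$

*Coercivity for $F_1$.* Write $(a,0)=\sum_{j\le N}\rho^j(a^j,b^j)$ as a convex combination with $a^j\ge0$ and $N<d$. For each $j$, select an index at which $a^j$ is largest. Some index $i$ is never selected, and it satisfies $a^j_i\le\sqrt{P(a^j)}$ for all $j$. By Jensen's inequality,

$$\sum_j\rho^jP(a^j)\ge a_i^2\ge(\min_l a_l)^2,\qquad \sum_j\rho^j|b^j-La^j|^2\ge|La|^2 .$$

Moreover $S(a)\le d(\min_la_l+2|La|)$, so

$$S(a)^2\le5d^2\big((\min_la_l)^2+|La|^2\big).$$

Hence $\sum_j\rho^jF_1(a^j,b^j)\ge3S(a)^2$. For every oscillation with fewer than $d$ modes, it follows that

$$\Omega+\Sigma\ge6\int S(a)^2dt-4\int S(a)^2dt\ge2\|v\|_2^2 .$$

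*Growth for $F_2$.* The case $N=1$ of the preceding bound gives $F_2\ge3S(a)^2+10d^2|b|^2$ for $a\ge0$. So the cost of a feasible trajectory is at least

$$\|u\|_2^2+\int\sum_i|x_i|\,dt.$$

Since $|x_0|\le\int|x|\,dt+\|b\|_2$, inequality (4.1) follows.

*Nonoptimality for $F_1$.* Let $e_j$ be the basis vectors of $\mathbb R^d$, and let $\sigma>0$ be small. Let the control cycle through the $d$ values $\sigma(e_j,Le_j)$, spending time $1/(dk)$ at each. Then $S(a)=\sigma$ and $F_1=\sigma^2$ at all times.

Since $\sum_jLe_j=0$, we have $|x_{i,t}-x_{i,0}|\le\sigma/k$. With $x_{i,0}=-\sigma/k$ the trajectory is feasible, and its cost is at most

$$-\sigma^2+2d\sigma/k.$$

This is negative for $k>2d/\sigma$. These trajectories tend to zero uniformly as $\sigma\to0$. ∎

Theorem 3.1 detects the failure for $F_1$. There $\Gamma=20d^2\int P(a)\,dt$, and the direction $a\equiv(1/d,\dots,1/d)$ gives $\Omega-\Gamma=-2$.

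To obtain arbitrary values of $n_w\ge2$ and $n_b\ge1$, take $d=\min(n_w,n_b+1)$ and add decoupled variables. Each further control $a'\ge0$ with running cost $a'^2$ raises $n_w$ by one. Each further state $x'\le0$, with $\dot x'=b'$, free initial value, and running cost $b'^2-x'$, raises $n_b$ by one. The new controls are included in the bound $|u|^2\le1$. These additions preserve both $(d-1)$-coercivity and nonoptimality, which completes the proof of Theorem 5.1.
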